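\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Optimal Oblivious Augmentation and Additive Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{itemize}
\item
An $n\times n$ matrix with $r$ small singular values can be repaired by appending $q$ columns and $s$ rows, or by adding a matrix of rank $q$, chosen without looking at its singular vectors. We ask how small a condition number any such preprocessor can guarantee.
\item
We answer up to constant factors, for all $r,s\le q\le n/6$. For a normalized matrix $A$ of nullity $r$ whose smallest nonzero singular values are comparable, and for $q\ge 2r$, the optimum has order $\|A^+\|_F/\sqrt q$ if only columns are appended, $\sqrt r\,\|A^+\|_F$ if the augmented matrix is square, and $\sqrt r\,(\|A^+\|_F+n/\sqrt q)$ for additive preprocessing.
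\item
Thus the advantage of one-sided augmentation, observed by Pan and Zhao for Gaussian preprocessors, persists under the best choice of distribution.
\item
Gaussian borders with a suitably scaled identity block in the corner attain the optimum. These upper bounds need no gap in the singular values.
\item
The lower bounds hold for every preprocessor and for most inputs with prescribed singular values.
\end{itemize}
\end{abstract}

\paragraph{\bf Math. Subject Classification:} 65F35, 65F05, 15A12, 15B52, 60B20

\paragraph{\bf Key Words:} Augmentation; Bordered matrices; Additive preprocessing; Condition number; Minimax bounds; Duality

\section{Introduction}

\subsection{The best possible preprocessing: outline}

Let $A$ be a real $n\times n$ matrix with $\|A\|=1$ and with at most $r$ small singular values. Pan and Zhao \cite{PZ14} reduce computations with $A$ to computations with one of the matrices
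\begin{equation}\label{eqKC}
K=\begin{pmatrix}W&V^T\\ U&A\end{pmatrix},\qquad C=A+E,
\end{equation}
where $U\in\mathbb R^{n\times q}$, $V\in\mathbb R^{n\times s}$, $W\in\mathbb R^{s\times q}$, and $\rank(E)\le q$. The map $A\to K$ is {\em western augmentation} if $s=0$ and {\em northwestern augmentation} otherwise. The map $A\to C$ is {\em additive preprocessing}. By transposition we may assume that $s\le q$.

For Gaussian preprocessors they bound the condition numbers $\kappa(K)$ and $\kappa(C)$ from above, and they conclude from these bounds and from tests that western augmentation is the best of the three methods. This does not tell us whether the ranking belongs to the methods or to the Gaussian distribution. One might hope to improve a square augmentation by correlating $U$ with $V$, by grading their columns, or by designing the block $W$.

Call a preprocessor {\em oblivious} if it is drawn from a distribution that may depend on the sizes and on the singular values of $A$, but on nothing else. {\em What is the smallest condition number that an oblivious preprocessor of a given shape can guarantee?}

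One function describes the answer for all shapes. Write
\begin{equation}\label{eqphi}
a=q-\max\{r,s\}+1,\quad b=q-\min\{r,s\}+1,\quad
\phi=\frac{\sqrt{r+a}}{a}\,\sqrt{1+\frac rb},
\end{equation}
and let
\begin{equation}\label{eqpsi}
\psi=\sqrt{\frac{(r+1)(q+1)}{q-r+1}}
\end{equation}
be the value of $\phi$ for $s=q$. For $r\le q\le n/6$ and any fixed probability of success, we prove that the optimal condition numbers have the orders
$$\theta\,\phi\ \ \text{for augmentation},\qquad
\Big(\theta+\frac n{\sqrt q}\Big)\psi\ \ \text{for additive preprocessing}.$$
Here $\theta=\sqrt n/\sigma$ for the class of all normalized matrices with $\sigma_{n-r}(A)\ge\sigma$. For the class of matrices of nullity $r$ with prescribed singular values, $\theta=\|A^+\|_F$, provided that the last $3q+1$ nonzero ones are comparable. See Theorem \ref{thminimax} and Table \ref{tab}.

\begin{table}[h]
\caption{Orders of the optimal condition numbers}\label{tab}
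\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
& $q=r$ & $q\ge 2r$\\ \hline
Western augmentation, $s=0$ & $\theta\sqrt r$ & $\theta/\sqrt q$\\ \hline
Square augmentation, $s=q$ & $\theta r$ & $\theta\sqrt r$\\ \hline
Additive preprocessing & $\theta r+n\sqrt r$ & $\theta\sqrt r+n\sqrt{r/q}$\\ \hline
\end{tabular}
\end{center}
\end{table}

The formula has three consequences for the design of preprocessors.
\begin{itemize}
\item The function $\phi$ is nondecreasing in $s$, so appending rows besides columns never improves the order of the optimum. For $q\ge2r$, keeping the matrix square costs a factor of order $\sqrt{qr}$.
\item Square augmentation gains nothing from borders wider than $2r$, whereas western augmentation keeps improving.
\item The corner block matters. A scaled identity is optimal, while $W=O$ can lose a factor of order $\sqrt{q/r}$ (Remark \ref{rezero}).
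\end{itemize}

\subsection{Our techniques}

For the upper bounds we eliminate two blocks of $K$. What remains is an $r\times(r+a-1)$ Gaussian matrix with unequal column variances, shifted by an unknown matrix that carries the trailing singular values of $A$. We bound its smallest singular value uniformly in the shift.

For the lower bounds we fix the preprocessor and randomize the singular vectors of the input. In \cite{PZ14} such an exchange of roles, called duality, shows that fixed preprocessors are good for average inputs. We use it in the opposite direction, as in Yao's principle \cite{Y77}. The main observation is that the $s$ appended rows interact with $U$ through only $s$ of its rows, in a suitable basis. Given those rows, the part of $U$ that must repair the null space is still Gaussian up to simple factors, whatever $W$ is.

\subsection{Some related works}

The two kinds of preprocessing were developed for null space computations in \cite{PQ10} and \cite{PQ12}. The analysis in \cite{PZ14} is the closest predecessor of ours. Its estimates for additive preprocessing deteriorate when $q$ exceeds $r$, and its Section 5.3 asks for better ones. Corollary \ref{coupper} supplies estimates of optimal order.

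For rank exactly $n-r$ and $q=r$, Sifuentes, Gimbutas and Greengard \cite{SGG14} express $C^{-1}$ explicitly and bound its norm. In the same case, Theorem 1.2 of Shah and Silwal \cite{SS20} gives $\|C^{-1}\|=O(nr/\sigma_{n-r}(A))$ for Gaussian factors, in our scaling. They treat $q>r$ with a further polynomial loss. In that special case $q=r$ our upper bound could also be read off the formula of \cite{SGG14}, and for $s=0$ it is a variant of the range finder estimates in \cite[Section 10]{HMT11}. Our contribution is the treatment of all shapes with no spectral gap, together with the matching lower bounds.

Oblivious perturbations of full rank achieve condition number $O(n)$ for every input \cite{SST06}, even with $O(n\log n)$ random bits \cite{CDDR26}. Derezi\'nski, Mahoney, Meyer and Musco \cite[Theorem 4.2]{DMMM26} prove that no oblivious perturbation of small norm does better. This is the nearest lower bound that we know. Its hard input is a Gaussian matrix, which has order $n$ singular values below any fixed fraction of its norm. Our bounds track the nullity and the shape of the border, and they put no restriction on the norm of the preprocessor.

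Lemma \ref{lesst} adapts an argument of \cite{SST06}. Lemma \ref{letrace} starts from a rank-one identity that is standard for sample covariance matrices (cf. \cite{SB95}). Lemma \ref{lecopy} uses classical symmetrization. See \cite{HSW26} and \cite{LP26} for recent work on the least singular values of shifted and weighted random matrices.

\subsection{Organization of the paper}

Part I (Sections \ref{sshift} and \ref{supper}) proves the upper bounds, and Part II (Sections \ref{shaar} and \ref{slower}) proves the lower bounds. Part III (Sections \ref{sminimax} and \ref{sconcl}) combines them and lists some open questions. The Appendix states the three known estimates that we use.

\subsection{Some basic definitions}

All matrices are real. We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, and $\mathcal R(M)$ and $\mathcal N(M)$ for the range and the null space. The singular values of a $k\times m$ matrix are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $\sigma_{\min}(M)$ is the one with index $\min\{k,m\}$. For a rank deficient preprocessed or auxiliary matrix $M$, we regard $\|M^+\|=1/\sigma_{\min}(M)$ and $\kappa(M)=\|M\|\,\|M^+\|$ as infinite. For the input matrix, $A^+$ keeps its usual meaning.

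$\mathcal G^{k\times m}$ is the class of {\em Gaussian} matrices, whose entries are independent and standard normal. A {\em Haar frame} is a uniformly distributed matrix with orthonormal columns.

Throughout, $\|A\|=1$, $1\le r\le q\le n$, $0\le s\le q$, $\rho=n-r\ge1$, and $\sigma_j=\sigma_j(A)$ with $\sigma_\rho>0$. We write $\Sigma=\diag(\sigma_j)_{j=1}^\rho$,
\begin{equation}\label{eqtheta}
\theta_+=\|\Sigma^{-1}\|_F+\sqrt q\,\|\Sigma^{-1}\|,\qquad
\theta_-=\Big(\sum_{j\le\rho-2q}\sigma_j^{-2}\Big)^{1/2},
\end{equation}
$\mu=\min\{r,s\}$, and $\nu=\max\{r,s\}$. Note that
\begin{equation}\label{eqcount}
\nu-\mu=b-a,\qquad q-s+\mu=r+a-1,\qquad \phi\ge 1/\sqrt a\ge1/\sqrt q.
\end{equation}

\begin{definition}
The symbol $c(\delta)$ denotes a finite constant that depends only on $\delta$. For nonnegative random variables, $X\lesssim Y$ means that for every $\delta\in(0,1)$ there is such a constant with $\mathbb P\{X\le c(\delta)Y\}\ge1-\delta$.
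\end{definition}

This relation is transitive, respects sums and products, and can be verified conditionally. Markov's inequality gives $X\lesssim\mathbb E(X)$. Every proof below combines only a bounded number of such relations.

\bigskip
\noindent{\Large\bf\em PART I: Upper Bounds}

\section{Gaussian Matrices with Shifts and Column Weights}\label{sshift}

In this section $z$, $Z$ and $M$ are arbitrary and fixed.

\begin{lemma}\label{leball}
For a Gaussian vector $g$ we have $\|M\|_F\lesssim\|z+Mg\|$. In dimension $3$ we also have $\mathbb E(\|z+g\|^{-2})\le1$.
\end{lemma}
\begin{proof}
Diagonalize $M$ and integrate coordinatewise. For $t>0$ this gives
$$\mathbb E\big(e^{-t\|z+Mg\|^2}\big)\le\prod_j\big(1+2t\sigma_j(M)^2\big)^{-1/2}\le\big(2t\|M\|_F^2\big)^{-1/2}.$$
The choice $t=1/(2\epsilon^2\|M\|_F^2)$ yields $\mathbb P\{\|z+Mg\|\le\epsilon\|M\|_F\}\le\epsilon\sqrt e$. For the second claim, take $M=I_3$ in the first inequality and use $\int_0^\infty(1+2t)^{-3/2}dt=1$.
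\end{proof}

\begin{lemma}\label{lesst}
Let $F=Z+G$ with $G\in\mathcal G^{k\times m}$ and $k\le m$. Then
$$\|F^+M\|_F\lesssim\|M\|_F/\sqrt{m-k+1}.$$
\end{lemma}
\begin{proof}
The number $1/\|F^+e_1\|$ is the distance from the first row of $F$ to the span of the other rows. Condition on those rows and apply Lemma \ref{leball} to the projector onto their orthogonal complement. This gives $\|F^+e_1\|\lesssim1/\sqrt{m-k+1}$. By orthogonal invariance the same holds with any fixed unit vector in place of $e_1$. Hence, for an independent Gaussian vector $g$,
$$\|F^+M\|_F\lesssim\|F^+Mg\|\lesssim\frac{\|Mg\|}{\sqrt{m-k+1}}\lesssim\frac{\|M\|_F}{\sqrt{m-k+1}}.$$
\end{proof}

In the next two lemmas,
\begin{equation}\label{eqF}
F=Z+G\diag(\gamma_j)_{j=1}^m,\quad G\in\mathcal G^{r\times m},\quad\gamma_j>0,\quad\Gamma^2=\sum_{j=1}^m\gamma_j^{-2}.
\end{equation}

\begin{lemma}\label{letrace}
If $m>r$, then $t=\sum_{i\le r-2}\sigma_i(F)^{-2}$ satisfies $\mathbb E(t)\le3\Gamma^2/(m-r)$.
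\end{lemma}
\begin{proof}
We may assume that $r\ge3$. Let $f_j$ be the columns of $F$. The matrices $M_j=FF^T-f_jf_j^T$ are nonsingular with probability $1$. Compute the trace of the projector $I-F^+F$ by the Sherman--Morrison formula:
\begin{equation}\label{eqlev}
m-r=\sum_{j=1}^m\frac1{1+f_j^TM_j^{-1}f_j}.
\end{equation}
Fix $j$, condition on $M_j$, and let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $M_j^{-1}$. Since $(FF^T)^{-1}\preceq M_j^{-1}$, we have $t\le\sum_{i\ge3}\lambda_i\le3\sum_{i\le r/3}\lambda_{3i}$.

Let $\xi_i$ be the sum of the squares of coordinates $3i-2$, $3i-1$ and $3i$ of $f_j$ in the eigenbasis. Then $f_j^TM_j^{-1}f_j\ge\sum_i\lambda_{3i}\xi_i$, and $\mathbb E(\xi_i^{-1})\le\gamma_j^{-2}$ by Lemma \ref{leball}. By convexity of $1/x$,
$$\frac t{f_j^TM_j^{-1}f_j}\le\frac{3\sum_i\lambda_{3i}}{\sum_i\lambda_{3i}\xi_i}\le\frac{3\sum_i\lambda_{3i}\xi_i^{-1}}{\sum_i\lambda_{3i}}.$$
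The right side has expectation at most $3\gamma_j^{-2}$. Multiply (\ref{eqlev}) by $t$ and take expectations.
\end{proof}

A few unshifted Gaussian columns turn this trace bound into a norm bound.

\begin{theorem}\label{thshift}
Let $k\ge0$, let $m\ge r+k$ in (\ref{eqF}), and let $G'\in\mathcal G^{r\times2k}$ be independent of $F$. Then
$$\|(G'~|~F)^+\|\lesssim\frac1{\sqrt{k+1}}+\frac\Gamma{k+1}.$$
\end{theorem}
\begin{proof}
Deleting columns cannot increase the $r$th singular value. If $k\le1$, keep only $r$ columns of $F$. They form a square matrix $(Z'+G'')\diag(\gamma_j)$ with $G''$ Gaussian. Its inverse has norm $\lesssim\Gamma$, by Lemma \ref{lesst} applied to the transpose. If $k\ge r$, keep only $G'$ and use (\ref{eqA2}).

Now let $2\le k<r$. Condition on $F$ and write $D=\diag(\sigma_i(F))_{i\le r-k}$. With $t$ as in Lemma \ref{letrace},
$$\|D^{-1}\|_F^2\le t,\qquad(k-1)\|D^{-1}\|^2\le t.$$
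After orthogonal transformations and deletion of columns, $(G'~|~F)$ becomes the first of the matrices
$$\begin{pmatrix}G_0&D\\G_1&O\end{pmatrix},\qquad
\begin{pmatrix}O&G_1^+\\D^{-1}&-D^{-1}G_0G_1^+\end{pmatrix},$$
where $G_0\in\mathcal G^{(r-k)\times2k}$ and $G_1\in\mathcal G^{k\times2k}$. The second matrix is a right inverse of the first. By (\ref{eqA1}) and (\ref{eqA2}), $\|D^{-1}G_0\|\lesssim\sqrt t$ and $\|G_1^+\|\lesssim1/\sqrt k$. So the right inverse has norm $\lesssim(1+\sqrt t)/\sqrt k$. Finally, $t\lesssim\Gamma^2/k$ by Lemma \ref{letrace}.
\end{proof}

\section{Analysis of Gaussian Borders with an Identity Corner}\label{supper}

\subsection{Augmentation of any shape}

Suppose that a matrix $M=\left(\begin{smallmatrix}P&Y\\X&Z\end{smallmatrix}\right)$ has no more rows than columns and that $P$ is nonsingular. Its block LDU factorization shows that
\begin{equation}\label{eqelim}
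\|M^+\|\le(1+\|XP^{-1}\|)(1+\|P^{-1}Y\|)\max\{\|P^{-1}\|,\|(Z-XP^{-1}Y)^+\|\}.
\end{equation}

The next theorem assumes nothing about $\sigma_{\rho+1},\dots,\sigma_n$.

\begin{theorem}\label{thupper}
Let $0<\delta<1$, $\theta\ge\theta_+$, and $w\ge8\sqrt q/\delta$. For independent $G_U\in\mathcal G^{n\times q}$ and $G_V\in\mathcal G^{n\times s}$, define $K$ by (\ref{eqKC}) with
\begin{equation}\label{eqdesign}
U=G_U/\theta,\qquad V=G_V/\theta,\qquad W=(w/\theta)\,(I_s~|~O).
\end{equation}
Then $\|K^+\|\le c(\delta)\,\theta\phi\,w/\sqrt q$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
{\em First elimination.} By orthogonal invariance we may take $A$ diagonal. Then
$$\theta K=\begin{pmatrix}w(I_s~|~O)&V_0^T&V_1^T\\U_0&P&O\\U_1&O&D\end{pmatrix},\qquad P=\theta\Sigma,$$
where $D$ is a fixed $r\times r$ matrix and $U_0,U_1,V_0,V_1$ are independent Gaussian blocks. Write $H=V_0^TP^{-1}U_0$. By (\ref{eqtheta}) and (\ref{eqA1}),
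\begin{equation}\label{eqH}
\|P^{-1}\|\le\frac1{\sqrt q},\quad\mathbb E(\|P^{-1}U_0\|)\le1,\quad\mathbb E(\|P^{-1}V_0\|)\le1,\quad\mathbb E(\|H\|)\le2\sqrt q.
\end{equation}
The last bound follows by conditioning on $U_0$. Now (\ref{eqelim}) gives
$$\|K^+\|\lesssim\theta\max\{1/\sqrt q,\|R^+\|\},\quad
R=\begin{pmatrix}B&V_1^T\\U_1&D\end{pmatrix},\quad B=w(I_s~|~O)-H.$$
The event $\|H\|\le w/2$ has probability at least $1-\delta/2$. Condition on values of $U_0$ and $V_0$ in this event. By (\ref{eqcount}), it suffices to prove that $\|R^+\|\lesssim\phi w/\sqrt q$.

{\em Second elimination.} The singular values of $B$ lie in $[w/2,3w/2]$. Let $\Lambda$ be their $s\times s$ diagonal matrix. The SVD of $B$ transforms $R$ orthogonally into
$$\begin{pmatrix}\Lambda&O&Y\\X&X'&D\end{pmatrix},$$
with independent $X\in\mathcal G^{r\times s}$, $X'\in\mathcal G^{r\times(q-s)}$ and $Y\in\mathcal G^{s\times r}$. Here $\|X\|,\|Y\|\lesssim\sqrt q$ and $\|\Lambda^{-1}\|\le1/\sqrt q$. By (\ref{eqelim}) again, it suffices to prove that
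\begin{equation}\label{eqgoal}
\|(X'~|~D-X\Lambda^{-1}Y)^+\|\lesssim\phi w/\sqrt q.
\end{equation}

{\em The remaining matrix.} Condition on $Y$ and take the compact SVD $\Lambda^{-1}Y=S'\diag(\eta_j)_{j=1}^\mu T'^T$. Then $\eta_j\ge2\sigma_j(Y)/(3w)$. Multiplying the second block in (\ref{eqgoal}) by $T'$ cannot increase singular values, and it produces
$$\big(X'~|~DT'-XS'\diag(\eta_j)\big).$$
This matrix has the form (\ref{eqF}). By (\ref{eqcount}) it has $r+a-1$ columns, of which $q-s\ge a-1$ are unshifted and have weight $1$.

Let $k=\lfloor(a-1)/4\rfloor$, so that $k+1\ge a/4$. Use $2k$ columns of $X'$ as $G'$, and delete the $\min\{k,\mu\}$ columns with the smallest weights $\eta_j$. At least $r+k$ other columns remain. Theorem \ref{thshift} therefore bounds the left side of (\ref{eqgoal}) by $\lesssim1/\sqrt a+\Gamma/a$, where
$$\Gamma^2\le q-s+\frac94w^2\sum_{j\le\mu-k}\sigma_j(Y)^{-2}.$$

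If $\mu>k$, let $Y'$ be a fixed $(\mu-k)\times\nu$ block of $Y$ or of $Y^T$. By interlacing and Lemma \ref{lesst},
$$\sum_{j\le\mu-k}\sigma_j(Y)^{-2}\le\|Y'^+\|_F^2\lesssim\frac{\mu-k}{\nu-\mu+k+1}\le\frac{4r}b.$$
So in all cases $\Gamma^2\lesssim(w^2/q)(q-s+qr/b)$. If $s\ge r$, then $q-s=a-1$ and $q=r+b-1$. If $s<r$, then $q=r+a-1$. Either way,
$$q-s+qr/b\le(r+a)(1+r/b)=a^2\phi^2.$$
Together with $1/\sqrt a\le\phi$, this proves (\ref{eqgoal}).
\end{proof}

\subsection{The condition numbers of $K$ and $C$}

\begin{corollary}\label{coupper}
Let $\theta\ge\theta_+$. Each of the following holds with probability at least $1-2\delta$.

(i) For the augmentation (\ref{eqdesign}) with $w=8\sqrt q/\delta$, we have $\kappa(K)\le c(\delta)\,\theta\phi$.

(ii) For independent $G_U,G_V\in\mathcal G^{n\times q}$ and $E=-G_UG_V^T/(n+8\sqrt q\,\theta/\delta)$, we have $\kappa(A+E)\le c(\delta)\,(\theta+n/\sqrt q)\,\psi$.
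\end{corollary}
\begin{proof}
(i) Since $\sigma_j\le1$, we have $\theta\ge\sqrt\rho+\sqrt q\ge\sqrt n$. Hence $\|U\|,\|V\|\lesssim1$ and $\|W\|\le8/\delta$. Apply Theorem \ref{thupper}.

(ii) Take $s=q$ and $w=n/\theta+8\sqrt q/\delta$ in Theorem \ref{thupper}. Then $A+E=A-UW^{-1}V^T$, whose inverse is a block of $K^{-1}$. Also $\|E\|\lesssim1$.
\end{proof}

\begin{remark}
The construction uses $r$ only through the upper bound $\theta$. The same preprocessor satisfies these estimates for every $r\le q$ such that $\theta_+\le\theta$, so the numerical nullity need not be known.
\end{remark}

\bigskip
\noindent{\Large\bf\em PART II: Lower Bounds}

\medskip
\noindent Throughout this part, $n\ge6q$.

\section{Blocks of Haar Frames}\label{shaar}

An $N\times k$ Haar frame with $N\ge2k$ can be written as
\begin{equation}\label{eqpolar}
Q=GR,\quad G\in\mathcal G^{N\times k},\quad R=(G^TG)^{-1/2},\quad\|R\|\lesssim N^{-1/2},\quad\|R^{-1}\|\lesssim N^{1/2},
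\end{equation}
where the two bounds follow from (\ref{eqA1}) and (\ref{eqA2}).

\begin{lemma}\label{lehaar}
Let $Q$ be such a frame, let $\bar Q$ consist of $m$ fixed rows of $Q$, and let $h=\max\{m,k\}$.

(i) For $j\le\min\{m,k\}$, we have $\sigma_j(\bar Q)\lesssim(h-j+1)/\sqrt{hN}$.

(ii) If $h\ge2\min\{m,k\}$, then $\sigma_{\min}(\bar Q)\gtrsim\sqrt{h/N}$.

(iii) If $N=n$, $m=\rho$ and $k\le q$, then $\sigma_{\min}(\Sigma^{-1}\bar Q)\gtrsim\theta_-/\sqrt n$.
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from (\ref{eqpolar}), (\ref{eqA3}) and (\ref{eqA2}).

For (iii) it suffices to show that $\sigma_{\min}(\Sigma^{-1}G)\gtrsim\theta_-$ for $G\in\mathcal G^{\rho\times k}$. Order the rows so that the diagonal entries of $\Sigma^{-1}$ are $d_1\ge\dots\ge d_\rho$. Let $G_i$, for $i\le\rho/(2q)$, be the consecutive blocks of $2q$ rows of $G$. Then
$$\sigma_{\min}(\Sigma^{-1}G)^2\ge\sum_id_{2qi}^2\,\sigma_{\min}(G_i)^2,\qquad 2q\sum_id_{2qi}^2\ge\sum_{j>2q}d_j^2=\theta_-^2.$$
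By (\ref{eqA2}), each block violates $\sigma_{\min}(G_i)^2\ge q/c(\delta)$ with probability at most $\delta$. By Markov's inequality, with probability at least $1-2\delta$ the violating blocks carry at most half of the total weight $\sum_id_{2qi}^2$.
\end{proof}

The next lemma says that a fixed matrix is unlikely to cancel most of the singular values of a random block. This is what limits the power of $W$.

\begin{lemma}\label{lecopy}
Let $Q$ be an $n\times q$ Haar frame and let $8\le8\ell\le q$. For fixed $Y\in\mathbb R^{n\times4\ell}$ and $Z\in\mathbb R^{4\ell\times q}$,
$$\sigma_{2\ell}(Z-Y^TQ)\gtrsim\sigma_{\min}(Y)\sqrt{q/n}.$$
\end{lemma}
\begin{proof}
Let $Q'$ be an independent copy of $Q$ and write $\Delta=Q-Q'$. Project onto $\mathcal R(Q')^\perp$ and apply Lemma \ref{lehaar}(ii) to obtain $\sigma_{\min}(\Delta)\gtrsim1$. The law of $\Delta$ is invariant under orthogonal maps on the left, so $\Delta(\Delta^T\Delta)^{-1/2}$ is a Haar frame. Apply Lemma \ref{lehaar}(ii) to its projection onto $\mathcal R(Y)$. This gives
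$$\sigma_{4\ell}(Y^T\Delta)\gtrsim\sigma_{\min}(Y)\sqrt{q/n}.$$
By Weyl's inequality, $\sigma_{4\ell}(Y^T\Delta)\le\sigma_{2\ell}(Z-Y^TQ)+\sigma_{2\ell}(Z-Y^TQ')$. The two terms are independent and identically distributed. Hence for all $t$,
$$\mathbb P\{\sigma_{2\ell}(Z-Y^TQ)<t\}^2\le\mathbb P\{\sigma_{4\ell}(Y^T\Delta)<2t\},$$
and the lemma follows.
\end{proof}

\section{Dual Analysis of an Arbitrary Preprocessor}\label{slower}

In this section the preprocessor is fixed, and the input is
\begin{equation}\label{eqhard}
A=S\diag(\Sigma,O_{r,r})\,T^T,
\end{equation}
with independent Haar orthogonal matrices $S$ and $T$. We may assume that $U$ and $V$ have full column rank and that $\rank(E)=q$. Indeed, for each $A$ the conditions $\|K^+\|<t$ and $\kappa(C)<t$ are open in the preprocessor. So uniform upper bounds on their probabilities pass to limits by Fatou's lemma.

\subsection{Reduction to a Gaussian block}\label{sred}

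If $K$ has full rank, let $\chi$ be the least number such that every system
\begin{equation}\label{eqsys}
Wz+V^Tx=0,\qquad Uz+Ax=h
\end{equation}
has a solution with $\|x\|\le\chi\|h\|$. Otherwise let $\chi=\infty$. Clearly $\chi\le\|K^+\|$. The number $\chi$ is unchanged when $(U,V,W)$ is replaced by $(UM,VM',M'^TWM)$ with $M$ and $M'$ nonsingular. Thus we may take $U$ and $V$ with orthonormal columns. Then
$$Q=S^TU=\begin{pmatrix}U_0\\U_1\end{pmatrix}\quad\text{and}\quad T^TV=\begin{pmatrix}V_0\\V_1\end{pmatrix}$$
are independent Haar frames, where $U_1$ and $V_1$ have $r$ rows.

For $h=S\binom0{h_1}$ and $x=T\binom{x_0}{x_1}$, system (\ref{eqsys}) becomes
\begin{equation}\label{eqred}
x_0=-\Sigma^{-1}U_0z,\qquad Bz+V_1^Tx_1=0,\qquad U_1z=h_1,
\end{equation}
where
$$B=W-Y^TQ,\qquad Y=\begin{pmatrix}\Sigma^{-1}V_0\\O_{r,s}\end{pmatrix}.$$
Every solution therefore satisfies
\begin{equation}\label{eqN}
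\begin{gathered}
z\in\mathcal Z=\{z:\ Bz\in\mathcal R(V_1^T)\},\\
\|x\|\ge N(z)=\big(\|\Sigma^{-1}U_0z\|^2+\|(V_1^T)^+Bz\|^2\big)^{1/2}.
\end{gathered}
\end{equation}

With probability $1$ we have $\rank(V_1)=\mu$. Then $\dim\mathcal Z=m$, where
$$m=q-s+\mu=r+a-1,$$
unless some $y\ne0$ satisfies $V_1y=0$ and $y^TB=0$. In the exceptional case $\binom y{-SYy}$ is a left null vector of $K$, so $\chi=\infty$ and all our lower bounds hold. We disregard that case from now on.

Choose an orthonormal basis $\Omega\in\mathbb R^{n\times s}$ of $\mathcal R(Y)$ as a function of $T$. Let $\mathcal F$ be the $\sigma$-field generated by $T$ and $U_*=\Omega^TQ$. Since $B=W-Y^T\Omega U_*$, the objects $V_1$, $B$ and $\mathcal Z$ are $\mathcal F$-measurable.

\begin{lemma}\label{lefresh}
On an extension of the probability space, $U_1=LGJ$, where $G\in\mathcal G^{r\times q}$ is independent of $\mathcal F$, the matrices $L$ and $J$ are nonsingular, $\|L\|\lesssim n^{-1/2}$, $\|J\|\le1$, and $J$ is $\mathcal F$-measurable.
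\end{lemma}
\begin{proof}
Condition on $T$. The columns of $\Omega$ are orthogonal to the last $r$ coordinate vectors. So in a suitable orthonormal basis, $U_*$ and $U_1$ are the first $s$ and the next $r$ rows of the Haar frame $Q$.

Given $U_*$, the other $n-s$ rows form a matrix whose law is invariant under orthogonal maps on the left. Its Gram matrix is $J^2$, where $J=(I-U_*^TU_*)^{1/2}$ is nonsingular with probability $1$. Hence $U_1J^{-1}$ is independent of $\mathcal F$ and is distributed as an $r\times q$ block of a Haar orthogonal matrix of order $n-s$. Represent $r$ rows of that orthogonal matrix by the transpose of (\ref{eqpolar}), and keep the first $q$ columns.
\end{proof}

\begin{lemma}\label{lekey}
Let $a\le\ell\le m$. Let $\Pi$ be the orthogonal projector onto an $\mathcal F$-measurable subspace of $\mathcal Z$ of dimension $\ell$. Let $\beta\ge0$ be any random variable such that $N(z)\ge\beta\|\Pi z\|$ for all $z\in\mathcal Z$. Then
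$$\chi\gtrsim\beta\sqrt{n\ell}/a.$$
\end{lemma}
\begin{proof}
Condition on $\mathcal F$. Let $\mathcal Z'=\mathcal Z\cap\mathcal N(\Pi)$, which has dimension $m-\ell<r$. Let $\Pi'$ project onto the orthogonal complement of $J\mathcal Z'$ in $J\mathcal Z$, which has dimension $\ell$.

The restrictions of $G$ to $J\mathcal Z'$ and to $\mathcal R(\Pi')$ are independent. The orthogonal complement of $GJ\mathcal Z'$ in $\mathbb R^r$ has dimension $r-m+\ell=\ell-a+1$. Restricted to $\mathcal R(\Pi')$ and projected onto this complement, $G$ is thus an $(\ell-a+1)\times\ell$ Gaussian matrix. By (\ref{eqA3}), there is a unit vector $y\perp GJ\mathcal Z'$ with
$$\epsilon=\|y^TG\Pi'\|\lesssim a/\sqrt\ell.$$

If $\chi<\infty$, solve (\ref{eqred}) for $h_1=Ly$ with $\|x\|\le\chi\|L\|$. Then $GJz=y$, and so
$$1=y^TGJz=y^TG\Pi'Jz=y^TG\Pi'J\Pi z\le\epsilon\|\Pi z\|.$$
By (\ref{eqN}), $\beta\le\epsilon N(z)\le\epsilon\chi\|L\|$. Substitute the bounds on $\epsilon$ and $\|L\|$.
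\end{proof}

We use two choices of $\Pi$. The projector onto all of $\mathcal Z$, with $\beta=\sigma_{\min}(\Sigma^{-1}U_0)$, gives by Lemma \ref{lehaar}(iii)
\begin{equation}\label{eqfirst}
\chi\gtrsim\theta_-\sqrt{r+a}/a.
\end{equation}
Next let $\beta_\ell$ be the $\ell$th largest singular value of the restriction of $(V_1^T)^+B$ to $\mathcal Z$. The projector onto its $\ell$ leading right singular vectors gives
\begin{equation}\label{eqsecond}
\chi\gtrsim\beta_\ell\sqrt{n\ell}/a\qquad(a\le\ell\le m).
\end{equation}

\subsection{Augmentation of any shape}

\begin{theorem}\label{thlowK}
For $A$ of (\ref{eqhard}) and any fixed $U$, $V$ and $W$,
$$\kappa(K)\ge\|K^+\|\gtrsim\theta_-\phi.$$
\end{theorem}
\begin{proof}
Since $\|K\|\ge\|A\|=1$, it suffices to prove that $\chi\gtrsim\theta_-\phi$. If $b>r/8$, then $\phi\le3\sqrt{r+a}/a$, and (\ref{eqfirst}) applies.

Let $b\le r/8$. Then $\phi\le2r/(a\sqrt b)$, $8b\le q$, and $\mu=q-b+1>4b$. Let $P\in\mathbb R^{s\times4b}$ consist of the left singular vectors of $V_1^T$ for its $4b$ smallest nonzero singular values. By Lemma \ref{lehaar}(i) and (\ref{eqcount}), the largest of these values is
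$$\tau=\sigma_{\mu-4b+1}(V_1)\lesssim\frac{\nu-\mu+4b}{\sqrt{\nu n}}\le\frac{5b}{\sqrt{rn}}.$$
We have $\|(V_1^T)^+v\|\ge\|P^Tv\|/\tau$ for every $v$. The subspace $\mathcal Z$ has codimension $s-\mu<b$. So interlacing gives
$$\beta_b\ge\sigma_{2b}(P^TB)/\tau.$$

Now $P^TB=P^TW-(YP)^TQ$, where $P$ and $Y$ depend only on $T$. Condition on $T$ and apply Lemma \ref{lecopy}. Then apply Lemma \ref{lehaar}(iii) to $V_0$. We obtain
$$\sigma_{2b}(P^TB)\gtrsim\sigma_{\min}(Y)\sqrt{q/n}\gtrsim\theta_-\sqrt q/n.$$
As $q\ge r$, it follows that $\beta_b\gtrsim\theta_-r/(b\sqrt n)$. Finally, (\ref{eqsecond}) for $\ell=b$ yields $\chi\gtrsim\theta_-r/(a\sqrt b)$.
\end{proof}

\subsection{Additive preprocessing}

\begin{theorem}\label{thlowC}
For $A$ of (\ref{eqhard}) and any fixed $E$ of rank at most $q$,
$$\kappa(A+E)\gtrsim\frac{\theta_-}{\theta_+}\Big(\theta_++\frac n{\sqrt q}\Big)\psi.$$
\end{theorem}
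\begin{proof}
Take the compact SVD $E=UMV^T$, and apply Section \ref{sred} with $s=q$ and $W=-M^{-1}$. System (\ref{eqsys}) then reduces to $Cx=h$, so $\chi=\|C^{-1}\|$. Here $a=1$, $b=q-r+1$ and $m=r$. The proof of Theorem \ref{thlowK} gives
\begin{equation}\label{eqC1}
\|C^{-1}\|\gtrsim\theta_-\psi.
\end{equation}

Write $H=V_0^T\Sigma^{-1}U_0$, so that $B=W-H$. By (\ref{eqpolar}) and the last bound in (\ref{eqH}), $\|H\|\lesssim\sqrt q\,\theta_+/n$. Thus (\ref{eqC1}) implies
\begin{equation}\label{eqC2}
\|C^{-1}\|\gtrsim(\theta_-/\theta_+)\,\|H\|\,n\psi/\sqrt q.
\end{equation}

Next let $\ell=\min\{b,r\}$. If $B$ is nonsingular, it maps $\mathcal Z$ onto $\mathcal R(V_1^T)$. So in every case, by Lemma \ref{lehaar}(i),
$$\beta_\ell\ge\frac{\sigma_{\min}(B)}{\sigma_{r-\ell+1}(V_1)}\gtrsim\sigma_{\min}(B)\frac{\sqrt{qn}}b.$$
Since $q\ell\ge br$ and $\psi\le2\sqrt{qr/b}$, bound (\ref{eqsecond}) yields
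\begin{equation}\label{eqC3}
\|C^{-1}\|\gtrsim\sigma_{\min}(B)\,n\psi/\sqrt q.
\end{equation}
We have $\sigma_{\min}(B)+\|H\|\ge\sigma_{\min}(W)=1/\|E\|$ and $\theta_-\le\theta_+$. Adding (\ref{eqC2}) and (\ref{eqC3}), we obtain
\begin{equation}\label{eqC4}
\|E\|\,\|C^{-1}\|\gtrsim(\theta_-/\theta_+)\,n\psi/\sqrt q.
\end{equation}

Finally, $(I-UU^T)CTe_1=(I-UU^T)Se_1$ has norm $\gtrsim1$ by Lemma \ref{lehaar}(ii). Hence $\|C\|\gtrsim1$, and consequently $\|E\|\le\|C\|+1\lesssim\|C\|$. Combine these two bounds with (\ref{eqC1}) and (\ref{eqC4}), respectively, and add the results.
\end{proof}

\bigskip
\noindent{\Large\bf\em PART III: The Optimal Condition Numbers and Summary}

\section{The Minimax Theorem}\label{sminimax}

Fix a success probability $p\in(0,1)$ and a class $\mathcal A$ of inputs. Let $\kappa_{\rm aug}(\mathcal A)$ be the infimum of all $t$ for which some distribution of $(U,V,W)$, with the given $q$ and $s$, satisfies $\mathbb P\{\kappa(K)\le t\}\ge p$ for every $A\in\mathcal A$. Define $\kappa_{\rm add}(\mathcal A)$ in the same way for matrices $E$ of rank at most $q$.

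\begin{theorem}\label{thminimax}
Let $1\le r\le q\le n/6$ and $0\le s\le q$. Then
$$\kappa_{\rm aug}(\mathcal A)=\Theta(\theta\phi),\qquad
\kappa_{\rm add}(\mathcal A)=\Theta\big((\theta+n/\sqrt q)\,\psi\big)$$
in each of the following cases.

(i) $\mathcal A$ consists of all matrices with $\|A\|=1$ and $\sigma_{n-r}(A)\ge\sigma$, for a given $\sigma\in(0,1]$, and $\theta=\sqrt n/\sigma$. The implied constants depend only on $p$.

(ii) $\mathcal A$ consists of all matrices of rank $\rho=n-r$ with given singular values $1=\sigma_1\ge\dots\ge\sigma_\rho$ such that $\sigma_{\rho-3q}\le\lambda\sigma_\rho$, and $\theta=\|A^+\|_F$. The implied constants depend only on $p$ and $\lambda$.

The preprocessors of Corollary \ref{coupper} attain these orders.
\end{theorem}
\begin{proof}
For the upper bounds, apply Corollary \ref{coupper} with $\delta=(1-p)/2$. For the lower bounds, apply Theorems \ref{thlowK} and \ref{thlowC} with $\delta=p/2$ to each value of a random preprocessor. By Fubini's theorem, there is a fixed input of the form (\ref{eqhard}) on which the random preprocessor beats the lower bound with probability at most $p/2$. It remains to compare $\theta_-$, $\theta$ and $\theta_+$.

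In case (i), every input has $\theta_+\le2\sqrt n/\sigma$. For $\Sigma=\diag(1,\sigma,\dots,\sigma)$ we have $\theta_-^2\ge(\rho-2q-1)/\sigma^2\ge n/(3\sigma^2)$.

In case (ii), the last $q$ terms of $\theta_-^2$ show that $q\sigma_\rho^{-2}\le\lambda^2\theta_-^2$. Hence $\|A^+\|_F^2\le\theta_-^2+2q\sigma_\rho^{-2}\le3\lambda^2\theta_-^2$, and so $\theta_-\le\|A^+\|_F\le\theta_+\le3\lambda\theta_-$.
\end{proof}

For example, case (ii) covers the singular values $\sigma_j=1/j$ used in the tests of \cite{SGG14}, with $\lambda=5/2$ and with $\theta$ of order $n^{3/2}$. Some restriction on $q/n$ is necessary: for $q=n$, the choice $E=2I$ gives $\kappa(C)\le3$ for every input.

\begin{remark}\label{rezero}
{\rm (A zero corner is not optimal.)} Let $\Sigma=I$ in (\ref{eqhard}), $s=q\ge2r$, and $W=O$. Then $\kappa(K)\gtrsim\sqrt{nq}$ for all $U$ and $V$, whereas the optimum has order $\sqrt{nr}$.

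Indeed, in the notation of Section \ref{sred}, $\mathcal U=U_0\mathcal N(U_1)$ and $\mathcal V=V_0\mathcal N(V_1)$ are independent uniformly distributed subspaces of $\mathbb R^\rho$ of dimension $q-r$. By Lemma \ref{lehaar}(i), there is a unit vector $U_0z$ with $U_1z=0$ whose projection $h_0$ onto $\mathcal V$ has norm $\lesssim1/\sqrt{nq}$. The vector $x_0=h_0-U_0z$ is orthogonal to $\mathcal V$, so $V_0^Tx_0+V_1^Tx_1=0$ for some $x_1$. This solves (\ref{eqsys}) for $h=S\binom{h_0}0$. Since $K$ is square, $\chi^2\ge\|h_0\|^{-2}-1$, and we have $\kappa(K)\ge\max\{1,\chi\}$.
\end{remark}

\begin{remark}
Theorem 4.2 of \cite{PZ14} states the same bound on $\|K^+\|$ for northwestern as for western augmentation. For $q\ge2r$ that bound has order $\sqrt n/\sigma_\rho$. It cannot hold for $s=q$ and large $r$, because Theorem \ref{thlowK} gives $\|K^+\|\gtrsim\sqrt{nr}$ for $\Sigma=I$. The preference of that paper for western augmentation is thus better founded than its estimates suggest.
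\end{remark}

\section{Conclusions}\label{sconcl}

We have determined, up to constant factors, the best condition number that oblivious augmentation or additive preprocessing can guarantee for a square matrix. Properly scaled Gaussian borders with an identity corner are optimal for every shape. So other distributions, including sparse and structured ones, can make preprocessing cheaper but cannot improve the order of this guarantee.

The shape, on the other hand, has a large effect. For $q\ge2r$ and $0\le d\le r$, appending $d$ fewer rows than columns gives the order $\theta\sqrt r/(d+1)$. A user who needs a square matrix can improve on $\theta\sqrt r$ only by using more information about the input than its singular values, as in the refinement step of \cite[Section 4.2]{SGG14}.

We have not determined the sharp dependence on the failure probability. Also open are the transition as $q$ approaches $n$, the case of rectangular inputs, and the optimum for prescribed singular values with $\theta_-\ll\theta_+$.

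\bigskip
\noindent{\LARGE\bf Appendix}
\appendix

\section{Known Estimates for Gaussian Matrices}

Let $G\in\mathcal G^{m\times k}$. All three estimates also apply to $G^T$.

\medskip
\noindent{\em The norm.} For fixed matrices $M$ and $N$, by \cite[Proposition 10.1]{HMT11},
\begin{equation}\label{eqA1}
\mathbb E(\|MGN\|)\le\|M\|\,\|N\|_F+\|M\|_F\,\|N\|.
\end{equation}
In particular $\|G\|\lesssim\sqrt{\max\{m,k\}}$.

\medskip
\noindent{\em The smallest singular value.} For $m\ge k\ge2$ and $t\ge1$, by \cite{CD05} (see \cite[Proposition A.3]{HMT11}),
$$\mathbb P\Big\{\|G^+\|\ge\frac{te\sqrt m}{m-k+1}\Big\}\le t^{-(m-k+1)}.$$
Together with Lemma \ref{leball} for $k=1$, this gives
\begin{equation}\label{eqA2}
\sigma_{\min}(G)\gtrsim\sqrt m\qquad\text{if }m\ge2k.
\end{equation}

\medskip
\noindent{\em Intermediate singular values.} Szarek \cite{S91} proved that there are absolute constants $c_1,c_2>0$ such that, for $m=k$ and $1\le i\le m/2$,
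$$\mathbb P\{\sigma_{m-i+1}(G)>c_1i/\sqrt m\}\le c_1e^{-c_2i^2}.$$
Given $\delta$, choose $i_0$ with $c_1e^{-c_2i_0^2}\le\delta$ and replace $i$ by $\max\{i,i_0\}$. If this number exceeds $m/2$, use $\|G\|\lesssim\sqrt m$ instead. Appending Gaussian columns does not decrease singular values, and so we obtain
\begin{equation}\label{eqA3}
\sigma_j(G)\lesssim\frac{m-j+1}{\sqrt m}\qquad\text{for }1\le j\le k\le m.
\end{equation}

\end{document}
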